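# Exact Normal Quantiles for Heavy-Tailed Mean Estimation at a Fixed Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ normal observations with variance $\sigma^2$, the smallest margin that an estimator of the mean can respect on each side with probability $1-\delta$ is $z_\delta\sigma/\sqrt n$, where $z_\delta$ is the upper normal quantile. When only a finite variance is assumed, the known guarantees replace $z_\delta$ by $\sqrt{2\log(1/\delta)}$ or more, which is strictly larger for every $\delta$. We close this gap for all $\delta$ below a universal constant. We construct an estimator that does not know $\sigma$ and has margin $(1+O(\sqrt{\log(n/\delta)/n}))\,z_\delta\sigma/\sqrt n$ for every distribution with finite variance. The normal law is therefore exactly least favorable as $n\to\infty$ with $\delta$ fixed. A restriction on $\delta$ is necessary, since the conclusion fails for $0.116\le\delta<1/2$ even when the variance is known. The result follows from a tail inequality for Poisson samples that has no error term.

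## 1. Introduction

Many guarantees in statistical learning rest on estimating one expectation, such as the risk of a predictor or the value of a policy. Losses and importance weights are often unbounded, and a finite variance may be all that one is willing to assume. Let $X_1,\dots,X_n$ be i.i.d. with unknown mean $\mu$ and unknown variance $\sigma^2<\infty$. We seek an estimator $\widehat\mu$ and a small number $r$ such that

$$
\mathbb P\big(\widehat\mu-\mu>r\sigma/\sqrt n\big)\le\delta,\qquad \mathbb P\big(\widehat\mu-\mu<-r\sigma/\sqrt n\big)\le\delta. \tag{1.1}
$$

Normal data force $r\ge z_\delta$. An ideal estimator would thus meet three criteria.

1. *Uniform validity:* (1.1) holds at the given sample size for every distribution with finite variance.
2. *Exact margin:* $r\to z_\delta$ as $n\to\infty$, with $\delta$ fixed.
3. *Adaptivity:* the estimator uses no information about $\sigma$.

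The central limit theorem does not supply such an estimator, because it is not uniform over this class. Catoni [2] achieved uniform validity for known variance with $r\to\sqrt{2\log(1/\delta)}$, and he gave the normal quantile as a lower bound. Lee and Valiant [11] added adaptivity with $r=(1+o(1))\sqrt{2\log(1/\delta)}$, where the $o(1)$ term requires both $\delta\to0$ and $\log(1/\delta)/n\to0$. Recently van Parys and Zwart [16] obtained the lower bound $z_\delta$ at each fixed level for bounded moment classes, and noted that it agrees with Catoni's bound to leading order as $\delta\downarrow0$. To our knowledge, the optimal limiting value of $r$ has not been determined at any fixed $\delta\in(0,1/2)$, even for known variance.

We prove that all three criteria can be met for every $\delta\le\delta_0$, where $\delta_0>0$ is universal (Theorem 3.4). We also show that the first two are incompatible at low confidence (Proposition 3.5). Our estimator is randomized. We do not compute $\delta_0$, and the value implicit in the proof is far below conventional levels such as $0.025$.

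**Further related work.** The leading constant $\sqrt2$ was also obtained under higher moment assumptions in [4, 12]. Approximations by the normal tail itself are available for self-normalized sums [9] and trimmed means [13], but their errors do not vanish uniformly under a second moment alone.

Several ingredients of our construction come from earlier work. The comparison of an influence function with $\log(1+x+x^2/2)$ is Catoni's. One branch of our estimator is a smooth, retuned version of the self-scaled cubic correction of [11], and it is related to classical skewness corrections [10]. Gupta, Hopkins and Price [8] used the slack in Catoni's inequality away from the origin, together with a test that chooses between two estimators.

Our other branch keeps the candidate parameters whose own rate function is small at the observed data. This way of building confidence sets is studied in [15] and, for moderate deviations, in [7]. We use the dual form familiar from heavy-tailed bandits [1], and we compare candidates in pairs, in the spirit of [5]. Randomizing against lattice effects [14], smoothing with band-limited kernels [6], and treating nonlinear remainders by anti-concentration [3] are also established devices.

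**Structure:** Section 2 explains where the usual arguments lose accuracy. Section 3 states the problem, the estimator and the main results, which are proved in Section 4. Section 5 treats two learning problems, and Section 6 lists open questions. The appendix records the facts about Poisson samples that we use.

**Notation:** The standard normal upper tail is $\bar\Phi$, and $\bar\Phi(z_\delta)=\delta$. Except in Section 5, $c$, $C$ and the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are universal. They may change from line to line. For a finite sample $(x_i)$ we write $N(\varphi)=\sum_i\varphi(x_i)$.

## 2. Discussion of standard approaches

**The sample mean.** For each fixed distribution, the sample mean attains the margin $z_\delta$ in the limit. Its worst-case margin is nevertheless of order $\delta^{-1/2}$ [2]. The difficult distributions have atoms of size about $\sqrt n$ and probability about $1/n$, so their limits are Poisson rather than normal.

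**Exponential moments.** Catoni's method bounds the probability of exceeding the margin $h$ by approximately $e^{-h^2/2}$. This is larger than $\bar\Phi(h)$ by a factor of order $h$. The loss is inherent in Markov's inequality and occurs even for normal data. Replacing that inequality by a normal approximation introduces errors from skewness and discreteness, which have to be offset by a gain elsewhere.

**Example 1 (a single rare atom).** This formal calculation motivates the construction and is not used in the proofs. Consider a Poisson count with large mean $t$. If discreteness is ignored, its quantiles at levels $1-\bar\Phi(h)$ and $\bar\Phi(h)$ are approximately

$$
t+\frac{h^2-1}{6}\pm\Big(h\sqrt t-\frac{h^3-h}{72\sqrt t}\Big).
$$

Subtracting $(h^2-1)/6$ centers them, and they then lie slightly inside the normal margins. The gain is of order $h^3/\sqrt t$, whereas discreteness can move a quantile by a constant. Noise on the scale of the lattice removes this effect at a cost of order $h/\sqrt t$. For large $h$ the gain exceeds that cost for all large $t$.

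## 3. Framework, problem statement and main results

**Definition 3.1 (Minimax margins).** Let $r_n(\delta)$ be the infimum of all $r\ge0$ for which some possibly randomized estimator satisfies (1.1) for every distribution with finite variance. Let $r_n^0(\delta)$ be the corresponding infimum when the variance is known to equal one. Thus $r_n^0(\delta)\le r_n(\delta)$.

**Problem 3.2.** Determine whether $r_n^0(\delta)$ and $r_n(\delta)$ converge to $z_\delta$ as $n\to\infty$.

We first solve a Poisson version of the problem. Let $\nu$ be a finite measure on $\mathbb R\setminus\{0\}$, and put

$$
m_\nu=\int x\,d\nu,\qquad \tau_\nu^2=\int x^2\,d\nu<\infty .
$$

We observe the points $(x_i)$ of a Poisson process with intensity $\nu$ and estimate $m_\nu$. The sum of the points is unbiased and has variance $\tau_\nu^2$.

### 3.1 Construction of the estimator

Fix a large $h$, and set

$$
v=h^2-1,\qquad H=(\log h)^2,\qquad \eta=(\log h)^{3/2},
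$$

$$
\psi(x)=\sqrt2\arctan(x/\sqrt2),\qquad \chi(x)=\frac{x^2}{1+x^2},\qquad \kappa(x)=\min(x^4,1).
$$

If there are more than $v$ points, let $\widehat s>0$ be the unique solution of $\sum_i\chi(x_i/\widehat s)=v$. Call the sample *regular* if $\widehat s$ exists and $\sum_i\kappa(x_i/\widehat s)\le H$. Otherwise call it *irregular*.

**Regular samples.** Give each point an independent uniform label in $\{1,2,3\}$, and let $I_j$ index the points with label $j$. Let $\widehat s_1$ solve $\sum_{i\in I_1}\chi(x_i/\widehat s_1)=v/3$, and put

$$
\rho=\widehat s_1\,h^{-3/4}\Big(\sum_{i\in I_1}\kappa(x_i/\widehat s_1)\Big)^{1/2}.
$$

Set $\rho=0$ if $\widehat s_1$ does not exist. Let $\zeta$ be an independent variable with density proportional to $(\sin(t/4)/t)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. The estimate is

$$
\widehat W=\widehat s\sum_i\psi(x_i/\widehat s)+Z,\qquad Z=\rho\zeta\,\mathbf 1\{|\rho\zeta|\le\widehat s\}. \tag{3.1}
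$$

**Irregular samples.** For $\theta=(\theta',\theta'')$ write $q_\theta(x)=1+\theta'x+\theta''x^2$. For a candidate $(m,\tau)\in\mathbb R\times(0,\infty)$, define

$$
\Theta_\tau=\{\theta:\ (\theta')^2\le4\theta'',\ \theta''\tau^2\le2h^2\},\qquad
T_{m,\tau}(\theta)=N(\log q_\theta)-\theta'm-\theta''\tau^2 .
$$

The polynomials $q_\theta$ are nonnegative on $\Theta_\tau$, and we allow $\log0=-\infty$. The compatible candidates are

$$
\mathcal C=\Big\{(m,\tau):\ \sup_{\theta\in\Theta_\tau}T_{m,\tau}(\theta)\le \frac{h^2}2+\eta\Big\}.
$$

Let $\widehat W$ be the midpoint of $\bigcap_{(m,\tau)\in\mathcal C}[m-h\tau,m+h\tau]$, with $\widehat W=0$ if $\mathcal C$ is empty. Lemma 4.1 shows that the intersection is nonempty.

### 3.2 Main results

**Theorem 3.3 (Exact normal tails for Poisson samples).** There is a universal $h_0$ such that, for all $h\ge h_0$ and all $\nu$ as above,

$$
\mathbb P(\widehat W-m_\nu>h\tau_\nu)\le\bar\Phi(h),\qquad \mathbb P(\widehat W-m_\nu<-h\tau_\nu)\le\bar\Phi(h).
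$$

**Theorem 3.4 (Exact minimax margin).** There are universal constants $\delta_0,c,C>0$ such that, whenever $0<\delta\le\delta_0$ and $\log(n/\delta)\le cn$,

$$
z_\delta\le r_n^0(\delta)\le r_n(\delta)\le z_\delta\Big(1+C\sqrt{\frac{\log(n/\delta)}n}\Big).
$$

In particular, both minimax margins converge to $z_\delta$ for every fixed $\delta\le\delta_0$.

**Proposition 3.5 (Failure at low confidence).** If $0.116\le\delta<1/2$, then $\liminf_n r_n^0(\delta)>z_\delta$.

## 4. Preparation and proofs of the main results

**Outline of the proof.**

- On irregular samples, all compatible candidates admit a common estimate, although their level exceeds $h^2/2$ by $\eta$. This surplus pays for every polynomial factor in $h$ (Lemmas 4.1 and 4.2).
- On regular samples, we measure the departure of $\nu$ from the normal limit by a number $D$ and gain a factor $e^{-cD}$. For large $D$, Markov's inequality then suffices (Lemma 4.4).
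- For small $D$, we expand the tail probability. The term of order $\sqrt D$ vanishes because $v=h^2-1$. The remaining relative errors are $O(Dh^{-1/2})$, which is smaller than the gain however small $D$ is (Proposition 4.5).

Throughout, $h$ exceeds a sufficiently large universal constant. We use two elementary facts. First, for $s$ in any bounded subset of $(0,\infty)$,

$$
\chi(sx)=s^2\chi(x)+O(\kappa(x)), \tag{4.1}
$$

where the constant depends only on the bound on $s$. Second, the derivative of $\log(1+x+x^2/2)-\psi(x)$ is

$$
\frac{x^3/2}{(1+x+x^2/2)(1+x^2/2)}.
$$

Hence $g(x)=1+x+x^2/2-e^{\psi(x)}$ is positive for $x\ne0$. Since $\psi$ is bounded and $\psi(x)=x-x^3/6+O(|x|^5)$,

$$
g(x)=x^4/8+O(|x|^5)\quad(x\to0),\qquad g(x)\asymp\min(x^4,x^2)\quad(x\in\mathbb R). \tag{4.2}
$$

### 4.1 Irregular samples

**Lemma 4.1.** If $(m_1,\tau_1),(m_2,\tau_2)\in\mathcal C$ and $m_2-m_1>h(\tau_1+\tau_2)$, then the sample is regular. On an irregular sample, the intervals defining $\widehat W$ therefore meet pairwise and have a common point.

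*Proof.* After reflecting and rescaling, we may assume $\tau_1=h(1-\omega)$ and $\tau_2=h(1+\omega)$ with $0\le\omega<1$. Then $m_2-m_1>2h^2$. Let $\theta_j\in\Theta_{\tau_j}$ be the coefficients of

$$
q_1(x)=1+x+\frac{x^2}{2(1-\omega)},\qquad q_2(x)=1-x+\frac{x^2}{2(1+\omega)}.
$$

We have $q_1\ge1/2$, $q_2>0$, and

$$
J(x):=\log(q_1(x)q_2(x))=\log\Big(1+\frac{x^2(x-2\omega)^2}{4(1-\omega^2)}\Big)\ge0 .
$$

The numbers $T_j=T_{m_j,\tau_j}(\theta_j)$ satisfy $T_1+T_2>N(J)+h^2$, and each is at most $h^2/2+\eta$. Thus

$$
N(J)\le2\eta,\qquad T_j\ge h^2/2-\eta. \tag{4.3}
$$

*Step 1: perturbing the multipliers.* Define

$$
k_\varepsilon(a)=a+\varepsilon^{-1}\log(1-\varepsilon+\varepsilon e^{-a}),\qquad k_0(a)=a-1+e^{-a}.
$$

Then $T_{m_j,\tau_j}((1-\varepsilon)\theta_j)=(1-\varepsilon)T_j+\varepsilon N(k_\varepsilon(\log q_j))$. For $0<\varepsilon\le1/4$, we have $(1+\varepsilon)\theta_1\in\Theta_{\tau_1}$ and $(1-\varepsilon)\theta_2\in\Theta_{\tau_2}$.

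For $a\ge-\log2$, put $p=1-e^{-a}\in[-1,1)$. Then $k_0(a)=\int_0^p t(1-t)^{-1}dt\ge p^2/4$, so

$$
k_{-\varepsilon}(a)\le k_0(a)+\varepsilon p^2\le(1+4\varepsilon)k_0(a).
$$

With $K=N(k_0(\log q_1))$, compatibility and (4.3) now give

$$
(1+4\varepsilon)K\ge\frac{h^2}2-\frac{3\eta}\varepsilon,\qquad
N(k_\varepsilon(\log q_2))\le\frac{h^2}2+\frac{2\eta}\varepsilon. \tag{4.4}
$$

*Step 2: a pointwise comparison.* Write $a=\log q_1(x)$. We claim that, for $0<\varepsilon\le\min(\omega,1/4)$,

$$
k_\varepsilon(\log q_2(x))\ge(1+c\omega-C\varepsilon)k_0(a)-CJ(x)/\varepsilon. \tag{4.5}$$

Since $\log q_2=J-a$ and $k_\varepsilon'\ge-1/\varepsilon$, the left side is at least $k_\varepsilon(-a)-J/\varepsilon$. If $a>6$, then

$$
k_\varepsilon(-a)\ge k_{1/4}(-a)\ge3a-4\log4\ge2k_0(a).
$$

If $-\log2\le a\le6$, then $k_0(a)\asymp a^2$ and

$$
k_\varepsilon(-a)\ge k_0(-a)-\varepsilon(e^a-1)^2\ge(1-C\varepsilon)k_0(a)+2(\sinh a-a).
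$$

For $x\ge\omega$ we have $a\ge\omega/2$, and these bounds prove (4.5).

For $x<\omega$, they leave a deficit of at most $C(\omega+\max(-a,0))k_0(a)$. Put $t=\min(\omega-x/2,1)$. Since $2\omega-x\ge\max(\omega,|x|)$ and $-a\lesssim\min(|x|,1)$, we have $t\ge\omega/2$, and the deficit is $O(tk_0(a))$.

Let $y=x^2/(1-\omega^2)$. The bounds $q_1\ge1/2$ and $|q_1-1|\le\sqrt y+y$ give $k_0(a)\lesssim\log(1+y)$. Concavity of the logarithm gives $J\ge t^2\log(1+y)$. Hence $tk_0(a)\lesssim J/t\lesssim J/\varepsilon$, which completes the proof of (4.5).

*Step 3: conclusion.* If $\omega>0$, take $\varepsilon=c'\omega$ with $c'$ small, sum (4.5) over the sample, and use (4.3) and (4.4). This yields $\omega h^2\lesssim\eta/\omega$. Thus $\omega^2\lesssim\eta/h^2$ in all cases, and in particular $\omega\le1/4$. For such $\omega$,

$$
k_0(\log q_1)\lesssim\chi+J,\qquad \kappa\lesssim J+\omega^2\chi .
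$$

The first inequality in (4.4), with $\varepsilon=1/4$, gives $K\ge h^2/5$. Hence $N(\chi)\gtrsim h^2$. Compatibility of the second candidate at $\theta=(0,1/4)$ gives $N(\chi)\lesssim h^2$. It follows that $N(\kappa)\lesssim\eta$.

By (4.1), $\sum_i\chi(x_i/s_0)>v$ for a sufficiently small constant $s_0\in(0,1)$. Therefore $\widehat s$ exists and exceeds $s_0$, and $\sum_i\kappa(x_i/\widehat s)\le s_0^{-4}N(\kappa)\le C\eta\le H$. ∎

The law of $\widehat W$ is equivariant under multiplication of the sample by any nonzero number, and $\widehat W=0$ on the empty sample. It is therefore enough to prove the upper tail bound in Theorem 3.3 when

$$
\tau_\nu^2=v .
$$

We assume this until the proof of that theorem is complete. Set

$$
b=h\sqrt v,\qquad D=\int\min(x^4,x^2)\,d\nu\in(0,v],\qquad G=\int g\,d\nu\asymp D .
$$

We will use

$$
0<b-v<1,\qquad e^{v/2-b}\asymp e^{-h^2/2}\asymp h\bar\Phi(h),\qquad \int\min(|x|^3,x^2)\,d\nu\le\sqrt{vD}. \tag{4.6}
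$$

The last bound is the Cauchy–Schwarz inequality.

**Lemma 4.2.** We have $\mathbb P(\text{irregular},\ \widehat W-m_\nu>b)\le h^{-1}\min(D,1)\bar\Phi(h)$.

*Proof.* The event implies $(m_\nu,\sqrt v)\notin\mathcal C$. Write $T$ and $\Theta$ for the objects associated with this candidate, and let $\ell=h^2/2+\eta$. The set $\Theta$ is convex, and $\theta''\le3$ on it. It contains the triangle $\mathcal T$ with vertices $0$ and $(\pm1,1/2)$. Let $\mathcal G$ consist of these vertices and $\Theta\cap h^{-4}\mathbb Z^2$. Then $|\mathcal G|\lesssim h^8$.

Suppose that $T\le\ell-1$ on $\mathcal G$. The function $T$ is concave, $T(0)=0$, and

$$
T(1,\tfrac12)+T(-1,\tfrac12)=\sum_i\log(1+x_i^4/4)-v\ge-v.
$$

Hence $T\ge-2h^2$ on $\mathcal T$. For any $\theta\in\Theta$, the triangle $(1-h^{-3})\theta+h^{-3}\mathcal T$ contains a point of $\mathcal G$. By concavity, $(1-h^{-3})T(\theta)\le\ell-1+2/h$, so $T(\theta)\le\ell$.

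On the event of the lemma, we must therefore have $T(\theta)>\ell-1$ for some $\theta\in\mathcal G$. By (A.2), $e^{T(\theta)}$ is the density of the Poisson law $\mathbb P_\theta$ with intensity $q_\theta\nu$. The probability in question is thus at most

$$
e^{1-\ell}\sum_{\theta\in\mathcal G}\mathbb P_\theta(\text{irregular}).
$$

Suppose $D\le1$. Under $\mathbb P_\theta$, the mean of $N(\kappa)$ is $O(D)$. By (4.6), the sum $\sum_i\chi(2x_i)$ has mean $4v+O(h)$, and its variance is $O(D)$. With probability $1-O(D)$, we have both $N(\kappa)\le1$ and $\sum_i\chi(2x_i)>v$. In that case $\widehat s>1/2$ and the sample is regular.

Consequently $\mathbb P_\theta(\text{irregular})\lesssim\min(D,1)$ for every $D$. The lemma follows because $e^{-\eta}$ decays faster than every power of $h$. ∎

### 4.2 Regular samples

Write $W=\widehat s\sum_i\psi(x_i/\widehat s)$, so that $\widehat W=W+Z$.

**Lemma 4.3.** We have

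$$
\mathbb P(\text{regular},\ \widehat s>2)\le h^{-1}\min(D,1)\bar\Phi(h).
$$

On a regular sample with $\widehat s\le2$,

$$
W\le N(\psi)+\gamma|N(\chi)-v|+CH,\qquad\text{where }\gamma=C\sqrt H/h. \tag{4.7}
$$

*Proof.* Put $y_i=x_i/\widehat s$. If the sample is regular and $\widehat s>2$, then (4.1) gives

$$
N(\chi)\ge\sum_i\chi(2y_i)=4v+O(H)\ge3v.
$$

Let $Y=N(\chi)-\mathbb EN(\chi)$. We have $\mathbb EN(\chi)\le v$, and $\mathbb Ee^{\pm Y}\le e^D$ by (A.1). Therefore

$$
\mathbb P(Y\ge2v)\le\frac{e^D-1}{\cosh(2v)-1}\lesssim De^{-v}.
$$

Since $D\le v\min(D,1)$, this proves the first assertion.

Now let $\widehat s\le2$. At most $H$ points have $|y_i|>1$, and each contributes $O(1)$ to $W-N(\psi)$. For $|y|\le1$ and $0<s\le2$, the function $s\mapsto s\psi(y)-\psi(sy)$ vanishes at $s=1$ and has derivative $O(|y|^3)$. Also $\sum_{|y_i|\le1}|y_i|^3\le\sqrt{2vH}$. Thus

$$
|W-N(\psi)|\lesssim h\sqrt H\,|1-\widehat s|+H.
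$$

Finally, (4.1) gives $N(\chi)=\widehat s^{\,2}v+O(H)$, so $|1-\widehat s|\le(|N(\chi)-v|+CH)/v$. ∎

It remains to bound the probability of

$$
\mathcal F=\{\text{regular},\ \widehat s\le2,\ W+Z-m_\nu>b\}.
$$

**Lemma 4.4.** If $D>H^2$, then $\mathbb P(\mathcal F)\le e^{-cD}\bar\Phi(h)$.

*Proof.* For either sign,

$$
e^{\psi(x)\pm\gamma\chi(x)}-1-x\mp\gamma x^2=x^2/2-g(x)+O(\gamma\min(|x|^3,x^2)).
$$

Use (4.7) and $|Z|\le2$, and apply Markov's inequality to $\exp N(\psi\pm\gamma\chi)$. By (A.1) and (4.6),

$$
\mathbb P(\mathcal F)\le2\exp\big(v/2-b-G+C\sqrt{HD}+CH\big).
$$

The claim follows from $G\gtrsim D>H^2$ and (4.6). ∎

**Proposition 4.5.** If $D\le H^2$, then $\mathbb P(\mathcal F)\le e^{-cD}\bar\Phi(h)$.

*Proof. Step 1: a linear statistic and its cumulant function.* Define

$$
M=\int_{|x|\le1}x^3\,d\nu,\qquad \beta=\frac M{6v},\qquad \lambda=1-2\beta,\qquad f=\psi+\beta\chi .
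$$

By (4.6), $|\beta|\lesssim\sqrt D/h$. Put $S=N(f)-m_\nu-\beta v-b$. By (A.1), $\mathbb Ee^{zS}=e^{\Lambda(z)}$, where

$$
\Lambda(z)=\int\big(e^{zf(x)}-1-zx-\beta zx^2\big)\,d\nu-bz .
$$

For $1/2\le\operatorname{Re}z\le2$, the integrand equals

$$
\frac{z^2x^2}2+\Big(\frac{z^3-z}6+\beta z^2\Big)x^3\mathbf 1\{|x|\le1\}+E(x,z),
$$

where

$$
|\partial_zE(x,z)|\lesssim|z|^3\min(x^4,x^2),\qquad E(x,1)=-g(x)+O(|\beta|\min(x^4,x^2)).
$$

For $|x|\le1$, these bounds follow from $f(x)=x+\beta x^2-x^3/6+O(x^4)$ and Taylor's formula, since $\operatorname{Re}(zf)$ is bounded. For $|x|>1$, they follow from the boundedness of $\psi$ and $\chi$. Integration gives

$$
\Lambda(z)=vz^2/2-bz+\beta v(z^3-z)+6\beta^2vz^2+\int E(x,z)\,d\nu .
$$

For real $u$, let $w=1+iu$ and substitute $z=w-2\beta=\lambda+iu$. Using $\beta^2v\lesssim D$, we obtain

$$
\Lambda(\lambda+iu)=\Gamma(w)-\Delta+\beta p(w)+\epsilon(u),\qquad |\epsilon(u)|\lesssim D(|\beta|+|u|+u^4), \tag{4.8}
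$$

where $\Gamma(w)=vw^2/2-bw$ and

$$
\Delta=G-4\beta^2v=G-\frac{M^2}{9v},\qquad p(w)=v(w^3-3w)+2b=2(b-v)-vu^2(3+iu).
$$

The term $\Delta$ is the gain. By (4.2), there is a constant $x_0\in(0,1)$ such that $g(x)\ge2x^4/17$ for $|x|\le x_0$. Cauchy–Schwarz gives $|M|\le\sqrt{17vG/2}+D/x_0$. Hence

$$
\Delta\ge G/18-O(D^{3/2}/h)\gtrsim D,\qquad e^{\Lambda(\lambda)}\asymp e^{-\Delta}h\bar\Phi(h). \tag{4.9}
$$

*Step 2: tilting and the scale of the noise.* Let $\widetilde{\mathbb P}$ be the law under which the intensity is $e^{\lambda f}\nu$, with the labels and $\zeta$ generated as before. Note that $e^{\lambda f}\asymp1$. By (A.2),

$$
\mathbb P(\mathcal F)=e^{\Lambda(\lambda)}\,\widetilde{\mathbb E}[e^{-\lambda S};\mathcal F]. \tag{4.10}
$$

Let $s>0$ be a median of $|x|$ under the probability measure $x^2\nu(dx)/v$. Since $D\ge\min(s^2,1)v/2$, we have $s^2\le2D/v$. Define

$$
\varphi_1(x)=\psi(x)-x\psi'(x)-\beta x\chi'(x),\qquad \varphi_2(x)=x^2\mathbf 1\{s\le|x|\le1\}.
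$$

Write $N_j$ for summation over the points with label $j$, and put

$$
Q_j=\sum_{\varphi\in\{\chi,\kappa,\varphi_1,\varphi_2\}}\big(N_j(\varphi)-\widetilde{\mathbb E}N_j(\varphi)\big)^2,\qquad Q=Q_1+Q_2+Q_3 .
$$

Each of the four functions is $O(\min(x^2,1))$. Their sums have means

$$
\begin{gathered}
\widetilde{\mathbb E}N(\chi)=v+O(h\sqrt D),\qquad \widetilde{\mathbb E}N(\kappa)=O(D),\qquad \widetilde{\mathbb E}N(\varphi_2)\gtrsim v,\\
\widetilde{\mathbb E}N(\varphi_1)=M/3-2\beta v+O(D)=O(D).
\end{gathered} \tag{4.11}
$$

Here we used (4.6), the bound $\int\varphi_2\,d\nu\ge v/2-D$, and the expansion $\varphi_1(x)=x^3/3-2\beta x^2+O(x^4)$.

If $Q_1\le h^{1/2}$, then (4.1) and (4.11) show that $\widehat s_1$ exists and lies in $[1/2,2]$. Thus

$$
\rho^2\asymp h^{-3/2}N_1(\kappa)\ge h^{-3/2}s^2N_1(\varphi_2)\gtrsim h^{1/2}s^2 .
$$

Set $\rho_0=\rho$ on this event and $\rho_0=s$ otherwise. Let $Z_0=\rho_0\zeta$ and $U=S+Z_0$. The scale $\rho_0$ depends only on the first group, and

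$$
\rho_0\ge s,\qquad \widetilde{\mathbb E}Z_0^2\asymp\widetilde{\mathbb E}\rho_0^2\lesssim Dh^{-3/2}. \tag{4.12}
$$

Given the labeled sample, the characteristic function of $Z_0$ therefore vanishes for $|u|>1/s$.

For $|x|\le s$ we have $|x|/2\le|f(x)|\le2|x|$. If also $|u|\le1/s$, then $1-\cos(uf(x))\gtrsim u^2x^2$. By (A.1) and the choice of $s$,

$$
\big|\widetilde{\mathbb E}e^{iuN_j(f)}\big|\le e^{-cvu^2}\qquad(|u|\le1/s,\ j=1,2,3). \tag{4.13}
$$

Condition on any one group. At least one of groups 2 and 3 remains, and its sum is independent of the rest of $U$. The conditional characteristic function of $U$ is thus bounded in modulus by $e^{-cvu^2}\mathbf 1\{|u|\le1/s\}$. Hence the conditional density of $U$ is $O(1/h)$. Since $Q\le3\max_jQ_j$ and $\widetilde{\mathbb E}Q_j\lesssim D$, for every $t>0$ we get

$$
\widetilde{\mathbb P}\big(|U|\le t(D+Q)\big)\le\sum_{j=1}^3\widetilde{\mathbb P}\big(|U|\le t(D+3Q_j)\big)\lesssim tD/h. \tag{4.14}
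$$

*Step 3: removing the estimated scale.* On regular samples, define

$$
F(t)=\sum_i\big[e^t\psi(x_ie^{-t})+\beta\chi(x_ie^{-t})\big],\qquad \widehat t=\log\widehat s,\qquad R=F(\widehat t\,)-F(0).
$$

Since $F(\widehat t\,)=W+\beta v$, the event $\mathcal F$ implies $S+R+Z>0$.

We first discard the part of $\mathcal F$ where $Q>h^{1/2}$. On $\mathcal F$, (4.7) and (4.11) give

$$
R\le(\gamma+|\beta|)|N(\chi)-v|+CH\le CH^2+\sqrt Q.
$$

Thus $e^{-\lambda S}\le e^{CH^2+2\sqrt Q}$ there. Each of the twelve centered sums $Y$ appearing in $Q$ satisfies $\widetilde{\mathbb E}\cosh(11Y)\le e^{CD}$, by (A.1). Moreover, $e^{3\sqrt Q}\lesssim\sum_Y(\cosh(11Y)-1)$ when $Q>h^{1/2}$. It follows that

$$
\widetilde{\mathbb E}[e^{-\lambda S};\mathcal F,\ Q>h^{1/2}]\lesssim e^{CH^2-h^{1/4}}(e^{CD}-1)\lesssim Dh^{-2}. \tag{4.15}
$$

Now consider $\mathcal F\cap\{Q\le h^{1/2}\}$. As for $\widehat s_1$, we have $\widehat s\in[1/2,2]$. Regularity then gives $N(\kappa)\le16H$. Since $y\chi'(y)=2\chi(y)-2\chi(y)^2$, the derivative of $t\mapsto\sum_i\chi(x_ie^{-t})$ is at most $-cv$ for $|t|\le\log2$. Therefore

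$$
|\widehat t\,|\lesssim|N(\chi)-v|/v\lesssim(\sqrt D+\sqrt Q)/h .
$$

By (4.11), $|F'(0)|=|N(\varphi_1)|\lesssim D+\sqrt Q$. For $|t|\le\log2$,

$$
|F''(t)|\lesssim\sum_i\min(|x_i|^3,1)+|\beta|N(\chi)\lesssim\sqrt{N(\chi)N(\kappa)}+h\sqrt D\lesssim hH .
$$

Taylor's formula yields

$$
|R|\le CH(D+Q)/h\le1 .
$$

In particular, $e^{-\lambda S}\le C$ on the present event. By (4.12), its part with $|Z_0|>1/2$ contributes $O(Dh^{-3/2})$ to the expectation in (4.10). On the remaining part $Z=Z_0$, and either $U>0$ or $|U|\le|R|$. By (4.14), the second case contributes $O(DH/h^2)$. In the first case, write $e^{-\lambda S}=e^{\lambda Z_0}e^{-\lambda U}$ and use

$$
e^{\lambda Z_0}\mathbf 1\{|Z_0|\le1/2\}\le1+\lambda Z_0+CZ_0^2.
$$

Together with (4.12) and (4.15), this proves

$$
\widetilde{\mathbb E}[e^{-\lambda S};\mathcal F]\le I+CDh^{-3/2},\qquad I:=\widetilde{\mathbb E}\big[(1+\lambda Z_0)e^{-\lambda U};U>0\big]. \tag{4.16}
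$$

*Step 4: Fourier inversion.* Let $k$ be the characteristic function of $\zeta$. Given the labeled sample, the mean of $(1+\lambda Z_0)e^{iuZ_0}$ is

$$
k(\rho_0u)-i\lambda\rho_0k'(\rho_0u)=1+O(\rho_0^2(|u|+u^2)),
$$

and it vanishes for $|u|>1/s$. Apply Parseval's identity to $I$, and bound the error using (4.12) and, for groups 2 and 3, (4.13). This gives

$$
I=\frac1{2\pi}\int_{|u|\le1/s}\frac{e^{\Lambda(\lambda+iu)-\Lambda(\lambda)}}{\lambda+iu}\,du+O(Dh^{-2}). \tag{4.17}
$$

Let $u_0=(v/D)^{1/8}\le1/s$. Since $(vu_0^2)^{-4}=D/v^5$, (4.13) shows that frequencies above $u_0$ contribute $O(Dh^{-2})$.

For $|u|\le u_0$, we have $Du^4\le(D/v)^{3/4}vu^2$ and $D|u|\lesssim(H^2/h)(1+vu^2)$. Hence $|\operatorname{Re}\beta p(w)|+|\epsilon(u)|\le1+vu^2/4$, and

$$
\frac{e^{\beta p(w)+\epsilon(u)}}{w-2\beta}
=\frac1w\Big(1+\beta p(w)+\frac{2\beta}w\Big)
+O\Big(\big(|\epsilon(u)|+\beta^2(1+|p(w)|^2)\big)e^{vu^2/4}\Big).
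$$

We have $|e^{\Gamma(w)}|=e^{\Gamma(1)}e^{-vu^2/2}$. After multiplication by $e^{\Gamma(w)}$, the remainder therefore has integral $O(e^{\Gamma(1)}DH/h^2)$. Extending the integral of the main term to all real $u$ costs $O(e^{\Gamma(1)}Dh^{-2})$. By (4.8) and (4.17),

$$
e^{\Lambda(\lambda)+\Delta}I=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\Gamma(w)}}w\Big(1+\beta p(w)+\frac{2\beta}w\Big)du+O\big(e^{\Gamma(1)}DH/h^2\big). \tag{4.18}
$$

The term without $\beta$ is the inversion formula for the tail of $\mathcal N(0,v)$ at $b$. It equals $\bar\Phi(h)$. For the term with $\beta$, observe that

$$
\frac{e^{\Gamma(w)}}w\Big(p(w)+\frac2w\Big)=v(w^2-1)e^{\Gamma(w)}-2\frac d{dw}\frac{e^{\Gamma(w)}}w .
$$

The derivative integrates to zero. If $\phi_v$ is the $\mathcal N(0,v)$ density, then

$$
\frac1{2\pi}\int_{\mathbb R}(w^2-1)e^{\Gamma(w)}du=\phi_v''(b)-\phi_v(b)=\Big(\frac{h^2-1}v-1\Big)\phi_v(b)=0 .
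$$

Combining (4.9), (4.10), (4.16) and (4.18), we conclude that

$$
\mathbb P(\mathcal F)\le e^{-\Delta}\big(1+CDh^{-1/2}\big)\bar\Phi(h)\le e^{-cD}\bar\Phi(h).\qquad∎
$$

### 4.3 Proofs of the main results

*Proof of Theorem 3.3.* By Lemmas 4.2–4.4 and Proposition 4.5,

$$
\mathbb P(\widehat W-m_\nu>b)\le\big(e^{-cD}+2h^{-1}\min(D,1)\big)\bar\Phi(h).
$$

Since $1-e^{-cD}\gtrsim\min(D,1)$, the factor in parentheses is at most one for large $h$, uniformly in $D$. Equivariance gives the general case and the lower tail. ∎

*Proof of Theorem 3.4.* For the lower bound, suppose that (1.1) holds with margin $r$ for unit variance, and let $t>r$. The sign of $\widehat\mu$ distinguishes the two laws $\mathcal N(\pm t/\sqrt n,1)$ with both error probabilities at most $\delta$. The Neyman–Pearson lemma gives $\bar\Phi(t)\le\delta$. Hence $r\ge z_\delta$.

For the upper bound, put

$$
L=\log(n/\delta),\qquad k=\lceil\sqrt{nL}\,\rceil,\qquad n'=n-4k,\qquad h=z_{\delta(1-2/n)} .
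$$

Take $\delta_0=\bar\Phi(h_0)$, and choose $c$ small enough that $k\ge16L$ and $n'\ge n/2$. The normal hazard rate exceeds one on $[1,\infty)$, so $h_0\le h\le z_\delta+C/n$.

Divide the first $k$ observations into $\lceil8L\rceil$ nearly equal blocks, and let $\mu_0$ be the median of the block means. The Chebyshev and Hoeffding inequalities give

$$
|\mu_0-\mu|^2\le C\sigma^2L/k
$$

except with probability $e^{-L}=\delta/n$.

Draw an independent Poisson variable $V$ with mean $n'$. By Bernstein's inequality, $\mathbb P(V>n-k)\le e^{-L}$. If $V>n-k$, output $\mu_0$. Otherwise apply the estimator of Section 3.1 to the nonzero values among $X_{k+1}-\mu_0,\dots,X_{k+V}-\mu_0$, and output

$$
\widehat\mu=\mu_0+\widehat W/n'.
$$

For the analysis, extend the observations to an infinite i.i.d. sequence, so that these values are defined for every $V$. Given $\mu_0$, they form a Poisson process with

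$$
m_\nu=n'(\mu-\mu_0),\qquad \tau_\nu^2=n'\big(\sigma^2+(\mu-\mu_0)^2\big).
$$

By Theorem 3.3, on each side the error exceeds

$$
h\sigma\sqrt{\frac{1+CL/k}{n'}}\le\frac{z_\delta\sigma}{\sqrt n}\Big(1+C\sqrt{L/n}\Big)
$$

with probability at most $\bar\Phi(h)+2\delta/n=\delta$. ∎

*Proof of Proposition 3.5.* We use the two-atom construction of [4]. Consider the two distributions that put mass $1-p$ at zero and mass $p$ at $\pm1/\sqrt{p(1-p)}$, respectively. They have variance one and means $\pm\sqrt{p/(1-p)}$.

Under either distribution, the sample consists entirely of zeros with probability $(1-p)^n$. On that sample, one of the events $\{\widehat\mu\le0\}$ and $\{\widehat\mu\ge0\}$ has conditional probability at least $1/2$. Thus $(1-p)^n>2\delta$ implies $r_n^0(\delta)\ge\sqrt{np}$. Taking $p=t^2/n$ gives

$$
\liminf_n r_n^0(\delta)\ge\sqrt{\log(1/(2\delta))}.
$$

The right side exceeds $z=z_\delta>0$ exactly when $\log(2\bar\Phi(z))+z^2<0$. This function of $z$ is convex, because the normal hazard rate has derivative less than one. It vanishes at zero. It is negative at $1.2$, since $\bar\Phi(1.2)<0.116<e^{-1.44}/2$. It is therefore negative on $(0,1.2]$, which contains $z_\delta$ for $0.116\le\delta<1/2$. ∎

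## 5. Model classes

### 5.1 Risk estimation and off-policy evaluation

Theorem 3.4 applies directly to the losses of a fixed predictor on an independent test set. It also applies to contextual bandit data $(C_i,A_i,Y_i)$ logged independently by a known policy $\pi_0$. If $\pi_0$ covers the actions of a target policy $\pi$, then the value of $\pi$ is the mean of

$$
X_i=Y_i\,\pi(A_i\mid C_i)/\pi_0(A_i\mid C_i).
$$

For $\delta\le\delta_0$, this value can be estimated with the margin suggested by the normal approximation to importance sampling. Only $\operatorname{Var}X_i<\infty$ is needed. The relative correction to the margin does not depend on the size of the weights.

### 5.2 A coefficient in linear regression

Let $(U,Y)\in\mathbb R^d\times\mathbb R$ be square integrable. Write $\Sigma=\mathbb EUU^\top$, let $\vartheta$ be the population least squares coefficient, and put $\xi=Y-U^\top\vartheta$. For a fixed $B$, consider all laws satisfying

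$$
\mathbb E|U|^4\le B,\qquad \Sigma\succeq B^{-1}I,\qquad \mathbb E[\xi^2UU^\top]\preceq\sigma^2\Sigma .
$$

**Proposition 5.1.** Fix $a\in\mathbb R^d$, $\delta\le\delta_0$ and $\varepsilon>0$. For all $n\ge n_0(B,\delta,\varepsilon)$, there is an estimator of $a^\top\vartheta$ that does not use $\sigma$ and has the following property. For every law above, its error on each side exceeds

$$
(1+\varepsilon)\,z_\delta\,\sigma\sqrt{a^\top\Sigma^{-1}a/n}
$$

with probability at most $\delta$.

*Proof.* Compute the least squares estimate $\widetilde\vartheta$ and the empirical second moment matrix $\widetilde\Sigma$ from the first $k=\lceil n^{3/4}\rceil$ observations. By Chebyshev's inequality, uniformly over the class,

$$
\|\widetilde\Sigma-\Sigma\|=O_{\mathbb P}(k^{-1/2}),\qquad |\widetilde\vartheta-\vartheta|=O_{\mathbb P}(\sigma k^{-1/2}).
$$

In particular, $\widetilde\Sigma$ is invertible with probability tending to one. If it is singular, output zero. Otherwise form, for $i>k$,

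$$
X_i=a^\top\widetilde\vartheta+a^\top\widetilde\Sigma^{-1}U_i(Y_i-U_i^\top\widetilde\vartheta).
$$

These variables are conditionally i.i.d. Their conditional mean differs from $a^\top\vartheta$ by

$$
a^\top(I-\widetilde\Sigma^{-1}\Sigma)(\widetilde\vartheta-\vartheta)=O_{\mathbb P}(\sigma|a|/k).
$$

Their conditional standard deviation is at most

$$
\sigma\big(a^\top\widetilde\Sigma^{-1}\Sigma\widetilde\Sigma^{-1}a\big)^{1/2}+\sqrt B\,|\widetilde\Sigma^{-1}a|\,|\widetilde\vartheta-\vartheta|
=(1+o_{\mathbb P}(1))\,\sigma\sqrt{a^\top\Sigma^{-1}a}.
$$

Apply the estimator of Theorem 3.4 at a fixed level $\delta'<\delta$ with $z_{\delta'}<(1+\varepsilon/2)z_\delta$. Since $|a|^2\le\sqrt B\,a^\top\Sigma^{-1}a$ and $\sqrt n\ll k\ll n$, the claim follows. ∎

## 6. Concluding remarks

Normal data are exactly least favorable at sufficiently high fixed confidence, but not at low confidence. The set of levels at which this holds remains to be determined, and in particular we do not know whether it contains $\delta=0.025$. Our proof uses auxiliary randomness in an essential way for lattice distributions, and we do not know whether a deterministic symmetric estimator can attain the same margin. It is also open whether the exact Gaussian quantile of the Euclidean error can be attained for a mean vector at a fixed confidence level.

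## Appendix A. Poisson samples

The following standard facts follow by conditioning on the number of points. For a Poisson process with finite intensity $\nu$ and a bounded, possibly complex function $\varphi$,

$$
\mathbb Ee^{N(\varphi)}=\exp\int(e^\varphi-1)\,d\nu. \tag{A.1}
$$

For real $\varphi$, the sum $N(\varphi)$ has mean $\int\varphi\,d\nu$ and variance $\int\varphi^2d\nu$.

If $q\ge0$ is $\nu$-integrable, the Poisson law with intensity $q\nu$ has density

$$
\exp\Big(-\int(q-1)\,d\nu\Big)\prod_iq(x_i) \tag{A.2}
$$

with respect to the law with intensity $\nu$. Finally, independent uniform labels in $\{1,2,3\}$ split the process into three independent Poisson processes, each with intensity $\nu/3$.
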